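# The Sample Threshold of Linear Models With Correlated Errors and of Time Varying ARMA Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many samples are needed to learn a zero mean Gaussian linear model with correlated errors, when only its zero pattern is known and the loss is the Kullback-Leibler divergence. For every path diagram, including those with bows and feedback loops, we prove that the minimax risk is finite if and only if the number of samples $n$ reaches the maximum likelihood threshold $\tau$ of the diagram. For $n\ge2\tau$, the risk is the number of parameters divided by $n$, up to a logarithmic factor. For time varying autoregressive moving average (ARMA) covariances of orders $(p,q)$ and dimension $d$, the threshold is $p+1$ if $q=0$ and jumps to $d$ if $q\ge1$. We then determine the ARMA risk up to universal constants on both sides of the threshold. When $n$ exceeds a constant multiple of $d$, it is $(p+q+1)d/n$, with no stability, identifiability or conditioning assumption. When $n$ lies between a constant multiple of $p+q+1$ and $d/3$, and the condition number is at most $\kappa\ge2$, it is $(p+1+q\log\kappa)d/n$, provided that $q\le p$ or $\kappa\ge n^{13}$. Both ARMA rates are attained in polynomial time, without knowledge of $p$, $q$ or $\kappa$, using a weighted sum of nuclear norms.

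**Index Terms**—Autoregressive moving average, covariance estimation, maximum likelihood threshold, minimax risk, nuclear norm, path diagrams.

## I. INTRODUCTION

COVARIANCE estimates are usually inverted before they are used. Whitening, prediction, beamforming and likelihood evaluation all depend on the weak directions of a random vector as much as on the strong ones. These tasks call for small relative error, whose standard measure is the Kullback-Leibler (KL) divergence. The basic question about a low order model is then how many samples $n$ it needs in order to deliver such accuracy in dimension $d$.

For ordered variables, the classical models are banded covariances and banded inverse covariances [1], [2], that is, time varying moving average (MA) and autoregressive (AR) processes. Wiesel, Bibi and Globerson [3] combined them into a time varying ARMA$(p,q)$ model. They proved consistency in operator norm when $(\log d)/n\to0$, assuming bounds on the covariance, on the AR filter, on certain instrument matrices, and on their inverses. They also pointed out that ARMA models are linear models with correlated errors, for which the likelihood theory of the time [4] required more samples than variables. This leaves open whether that requirement belongs to the methods or to the models.

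Our starting point is a theorem of Drton, Fox, Käufl and Pouliot [5]. For every linear model with correlated errors, they found the smallest sample size $\tau$ at which the likelihood is almost surely bounded. This is a statement about one estimator. It does not exclude that a regularized or Bayesian method succeeds with fewer samples, and it gives no error bound.

The first contribution of this paper shows that $\tau$ is a threshold for all methods. Over any such model with $m$ parameters, with unrestricted parameter values, the minimax KL risk is infinite for $n<\tau$ and finite for $n\ge\tau$. For $n\ge2\tau$ it is $m/n$ up to a logarithmic factor, which we show with a computationally inefficient estimator. Thus AR$(p)$ models need $p+1$ samples, whereas even MA$(1)$ models need $d$.

The second contribution is a polynomial time ARMA estimator with no logarithmic loss. When $n$ exceeds a constant multiple of $d$, its risk is of order $(p+q+1)d/n$ for every ARMA$(p,q)$ covariance, and this is optimal. It needs none of the conditions in [3], adapts to the orders, and satisfies an oracle inequality when the model is wrong.

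The third contribution addresses the regime $p+q\ll n\ll d$ emphasized in [3]. If the condition number is at most $\kappa\ge2$, a blockwise version of the estimator has risk of order at most $(p+1+q\log\kappa)d/n$. This is optimal when $q\le p$ or $\kappa\ge n^{13}$. In these cases the price of ill conditioning is logarithmic, and is proportional to the MA order alone.

Related guarantees for systems with hidden states use further structure, such as time invariance with observability and controllability [6], or smoothness of a covariance kernel [7]. Nuclear norms of Hankel matrices, with and without weights, are established tools in time invariant system identification [8]–[10], and power weights are classical in the theory of Hankel operators [11]. Our penalty places the weight $1/4$ in the exponent on both sides of every cut between past and future. Its analysis starts from a known bound on proximal denoising [12].

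The paper proceeds as follows. Section II defines the models. Section III establishes the threshold. Section IV analyzes the penalty, and Section V applies it to ARMA estimation. Section VI lists what remains open.

We use the following notation. Matrices and vectors are in boldface. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For $\boldsymbol\Gamma\succ\mathbf 0$ we put $\|\mathbf E\|_{\boldsymbol\Gamma}=\|\boldsymbol\Gamma^{-1/2}\mathbf E\boldsymbol\Gamma^{-1/2}\|_F$. The submatrix with rows $i>t$ and columns $j\le t$ is $\mathbf X_{>t,\le t}$. The strictly lower triangular part of $\mathbf X$ is $\mathrm{low}(\mathbf X)$. The letters $c$ and $C$ denote positive universal constants that may change between appearances, and $\asymp$ means equality up to such constants. Technical lemmas are collected in Appendix A.

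## II. MODELS

A path diagram $G$ on $\{1,\dots,d\}$ has directed edges $j\to i$ and bidirected edges $i\leftrightarrow j$ between distinct vertices. It describes the Gaussian vectors

$$\mathbf x=\mathbf A\mathbf x+\mathbf v,\qquad \mathbf v\sim\mathcal N(\mathbf 0,\boldsymbol\Omega),\qquad\boldsymbol\Omega\succ\mathbf 0. \tag{1}$$

Here $\mathbf A_{i,j}=0$ unless $j\to i$, the off-diagonal entry $\boldsymbol\Omega_{i,j}$ vanishes unless $i\leftrightarrow j$, and $\mathbf U=\mathbf I-\mathbf A$ is invertible. A pair of vertices may carry both kinds of edges, which is called a bow, and directed cycles are allowed. The model $\mathcal M_G$ is the set of all resulting covariances $\boldsymbol\Sigma=\mathbf U^{-1}\boldsymbol\Omega\mathbf U^{-T}$. Its number of parameters $m$ is $d$ plus the number of edges.

A *district* is a connected component $s$ of the bidirected part of $G$. Let $\bar s$ consist of $s$ and all vertices with a directed edge into $s$, and define

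$$\tau=\max_s|\bar s|. \tag{2}$$

By [5], the likelihood is almost surely bounded if $n\ge\tau$ and almost surely unbounded otherwise. Our proofs use only the definition (2).

The ARMA$(p,q)$ model of [3], with $0\le p,q<d$, has edges $j\to i$ for $0<i-j\le p$ and $i\leftrightarrow j$ for $0<i-j\le q$. Equivalently, $\mathbf v=\mathbf B\mathbf w$, where $\mathbf w$ is white and $\mathbf B$ is invertible, lower triangular and $q$-banded. In this case

$$m\asymp(p+q+1)d,\qquad \tau=\begin{cases}p+1,&q=0,\\ d,&q\ge1.\end{cases} \tag{3}$$

We write ARMA$_\kappa(p,q)$ for the members with condition number at most $\kappa$.

The *cut rank* of a square matrix $\mathbf X$ is $\max_t\operatorname{rank}\mathbf X_{>t,\le t}$. It is the state dimension of time varying systems theory [13]. In an ARMA model,

$$\mathbf U_{>t,>t}\mathbf x_{>t}=\mathbf A_{>t,\le t}\mathbf x_{\le t}+\mathbf B_{>t,\le t}\mathbf w_{\le t}+\mathbf B_{>t,>t}\mathbf w_{>t}. \tag{4}$$

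The last term is independent of $\mathbf x_{\le t}$, and the other two are supported on the first $\max\{p,q\}$ coordinates. Hence $\boldsymbol\Sigma$ has cut rank at most $\max\{p,q\}$.

We observe $n\ge1$ independent samples from the density $f_{\boldsymbol\Sigma}$ of $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. With $D$ denoting KL divergence, the minimax risk of a model $\mathcal M$ is

$$R_n(\mathcal M)=\inf_{\hat f}\sup_{\boldsymbol\Sigma\in\mathcal M}E\,D(f_{\boldsymbol\Sigma}\|\hat f). \tag{5}$$

The infimum is over all density estimators, so lower bounds on $R_n$ apply in particular to covariance estimators. For two Gaussians we write

$$D(\boldsymbol\Sigma\|\boldsymbol\Gamma)=\tfrac12\sum_i\psi(\mu_i),\qquad\psi(\mu)=\mu-1-\log\mu, \tag{6}$$

where $\mu_i$ are the eigenvalues of $\boldsymbol\Gamma^{-1}\boldsymbol\Sigma$. Note that $\psi(\mu)\le(\mu-1)^2$ for $\mu\ge1/2$, and that $\psi(\mu)\asymp(\mu-1)^2$ on $[1/4,4]$.

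## III. THE SAMPLE THRESHOLD

We begin with the negative result. As in [5], a nearly singular error covariance creates an almost exact linear relation among the variables of $\bar s$. We show that fewer than $|\bar s|$ samples cannot reveal how exact it is.

*Theorem 1:* For every path diagram $G$ and every $n<\tau$, we have $R_n(\mathcal M_G)=\infty$.

*Proof:* The risk does not increase with $n$, so we take $n=\tau-1$. Choose a district with $|\bar s|=\tau$, a bidirected spanning tree of $s$, and a vertex $o\in s$. For each $j\in\bar s\setminus s$, choose one edge $j\to i(j)$ into $s$.

Let $\mathbf u$ be a Gaussian vector on $s$ whose covariance is the Laplacian of the tree. Its entries sum to zero, and those other than $u_o$ are jointly nondegenerate. Let $w$ and $z_j$, $j\in\bar s\setminus s$, be further independent standard normal variables. For $\sigma>0$, put

$$z_i=u_i+\sigma w\,1_{\{i=o\}}-\sum_{j:\,i(j)=i}z_j,\qquad i\in s. \tag{7}$$

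The error covariance in (7) is positive definite, and $\sum_{j\in\bar s}z_j=\sigma w$.

Draw $\mathbf a$ uniformly from $[1,2]^{\bar s\setminus o}$. Set $x_o=z_o$ and $x_j=-z_j/a_j$ for $j\in\bar s\setminus o$, and let the other coordinates be independent standard normal. Rescaling preserves zero patterns, so for each $\mathbf a$ the covariance of $\mathbf x$ lies in $\mathcal M_G$. Writing $\boldsymbol\xi=\mathbf x_{\bar s\setminus o}$, we have

$$x_o=\mathbf a^T\boldsymbol\xi+\sigma w, \tag{8}$$

where $\boldsymbol\xi$ is nondegenerate and involves neither $w$ nor $\sigma$.

The $n$ samples of (8) form a square system $\mathbf y=\boldsymbol\Xi\mathbf a+\sigma\mathbf w$, with $\boldsymbol\Xi$ almost surely invertible. Let $Q_\sigma$ be the law of the data, averaged over $\mathbf a$. Given $\boldsymbol\Xi$, the vector $\boldsymbol\Xi\mathbf a$ has a density. Gaussian smoothing of a density converges in $L^1$, so $Q_\sigma\to Q_0$ in total variation as $\sigma\to0$.

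Fix an estimator $\hat f$, and consider the data dependent slab

$$V_\sigma=\{\mathbf x:\ |x_o-\boldsymbol\xi^T\boldsymbol\Xi^{-1}\mathbf y|\le\sqrt\sigma\}.$$

For a new sample, the expression inside the absolute value is $\sigma(w-\boldsymbol\xi^T\boldsymbol\Xi^{-1}\mathbf w)$. The probability $\alpha_\sigma$ that it falls in $V_\sigma$ therefore tends to one.

For fixed data, $V_\sigma$ shrinks to a hyperplane, so $\int_{V_\sigma}\hat f\to0$. The mean of this integral tends to zero under $Q_0$ by dominated convergence. Its mean $\beta_\sigma$ under $Q_\sigma$ then tends to zero as well. By the data processing inequality, the risk averaged over $\mathbf a$ is at least $\alpha_\sigma\log(1/\beta_\sigma)-\log2$, which is unbounded. ■

The obstruction is not special to the KL loss. In this construction $\lambda_{\min}(\boldsymbol\Sigma)\le\sigma^2$, while the law of any positive definite estimate $\hat{\boldsymbol\Sigma}$ converges. Hence the probability that $\hat{\boldsymbol\Sigma}\preceq\gamma\boldsymbol\Sigma$ tends to zero for every fixed $\gamma$. The next theorem shows that one more sample removes the obstruction.

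*Theorem 2:* For every path diagram $G$ and every $n\ge\tau$,

$$c\,\frac mn\le R_n(\mathcal M_G)\le C\,\frac{m\log(2nd)}{n-\tau+1}. \tag{9}$$

*Proof:* For the upper bound, we first locate $\boldsymbol\Sigma$ roughly. Let $[\cdot]$ denote padding with zeros to size $d\times d$, and let $\mathbf U_s$ contain the rows of $\mathbf U$ in $s$.

For any $\mathbf T$ of full row rank, $\boldsymbol\Sigma^{1/2}\mathbf T^T(\mathbf T\boldsymbol\Sigma\mathbf T^T)^{-1}\mathbf T\boldsymbol\Sigma^{1/2}$ is the orthogonal projector onto the row space of $\mathbf T\boldsymbol\Sigma^{1/2}$. The rows of $\mathbf U_s$ are supported on $\bar s$, so comparing projectors gives

$$\mathbf U_s^T\boldsymbol\Omega_{s,s}^{-1}\mathbf U_s\preceq[(\boldsymbol\Sigma_{\bar s,\bar s})^{-1}]\preceq\boldsymbol\Sigma^{-1}.$$

The left hand sides sum to $\boldsymbol\Sigma^{-1}$. Therefore

$$\boldsymbol\Sigma^{-1}\preceq\sum_s[(\boldsymbol\Sigma_{\bar s,\bar s})^{-1}]\preceq d\,\boldsymbol\Sigma^{-1}. \tag{10}$$

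Let $\mathbf S$ be the sample covariance of the first $\tau$ samples, and put $\boldsymbol\Lambda=\sum_s[(\mathbf S_{\bar s,\bar s})^{-1}]$. For an integer $g\ge2$, let $\mathcal M^g$ contain those $\boldsymbol\Gamma\in\mathcal M_G$ for which

$$\mathbf K(\boldsymbol\Gamma)=\boldsymbol\Lambda^{-1/2}\boldsymbol\Gamma^{-1}\boldsymbol\Lambda^{-1/2}$$

has its spectrum in $[1/g,g]$. Let $\gamma$ be the least $g$ with $\boldsymbol\Sigma\in\mathcal M^g$. If $\mathbf W_s$ denotes $\mathbf S_{\bar s,\bar s}$ whitened by $\boldsymbol\Sigma_{\bar s,\bar s}$, then (10) yields

$$\gamma\le2+d\sum_s(\operatorname{tr}\mathbf W_s+\operatorname{tr}\mathbf W_s^{-1}).$$

We have $E(\chi^2_r)^{-1/4}\le C$ for all $r\ge1$. Lemma 3(c) thus gives $E\gamma^{1/4}\le(2d)^C$, and Jensen's inequality gives $E\log\gamma\le C\log(2d)$.

Next, we discretize $\mathcal M^g$. Compare each entry of $\mathbf K(\boldsymbol\Gamma)$ with every multiple of $1/(2gdn)$ in $[-g,g]$. After multiplication by $\det\boldsymbol\Omega$, each comparison is the sign of a polynomial of degree at most $d+1$ in the $m$ parameters. By Lemma 2, the outcomes divide $\mathcal M^g$ into at most $(2gdn)^{Cm}$ classes. Within a class, the matrices $\mathbf K$ differ by at most $1/(2gn)$ in Frobenius norm, so (6) bounds the divergences by $1/n$.

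Choose one representative per class. This can be done semialgebraically in $\boldsymbol\Lambda$, hence measurably. Divide prior mass $1/(g(g-1))$ equally among the representatives of $\mathcal M^g$, assigning it arbitrarily if that set is empty. Conditionally on $\mathbf S$, Lemma 1(a) applied to the other $n-\tau$ samples gives risk at most

$$\frac1n+\frac{Cm\log(2\gamma dn)}{n-\tau+1}.$$

Taking the expectation proves the upper bound.

For the lower bound, first set $\mathbf A=\mathbf 0$. Suppose that a district $s$ has $m_s$ free entries in $\boldsymbol\Omega_{s,s}$, and fill them with signs to obtain a symmetric matrix $\mathbf H$. Since $|s|\le n$, Lemma 3(d) shows that at least nine tenths of the patterns have $\|\mathbf H\|_2\le C\sqrt n$. Draw one of these uniformly, independently across districts, and set $\boldsymbol\Omega_{s,s}=\mathbf I+\delta\mathbf H$. We take $\delta=c/\sqrt n$ small enough that $\|\delta\mathbf H\|_2\le1/3$ and $n\delta^2\le0.05$.

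By (6), the information in $n$ samples about $\mathbf H$ is at most $n\delta^2m_s\le0.05m_s$. With $N=\lceil40/\delta^2\rceil$ samples, Chebyshev's inequality shows that the sample covariance recovers each sign with error probability at most $0.1$. The entropy of $\mathbf H$ is at least $0.58m_s$, and by Fano's inequality at most $0.33m_s$ of it remains. Summing over districts, Lemma 1(b) yields

$$R_n\ge\frac cn\sum_sm_s. \tag{11}$$

For later use, this prior involves only condition numbers at most 2.

Now set $\boldsymbol\Omega=\mathbf I$, and keep an acyclic set of at least half of the directed edges. Let vertex $i$ have $k_i<n$ parents, and give its coefficients independent $\mathcal N(0,\rho_i)$ priors. The posterior factorizes over vertices, and vertex $i$ contributes

$$\tfrac12E\log\big(1+\boldsymbol\xi^T(\boldsymbol\Xi^T\boldsymbol\Xi+\rho_i^{-1}\mathbf I)^{-1}\boldsymbol\xi\big)$$

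to the Bayes risk. Here $\boldsymbol\Xi$ and $\boldsymbol\xi$ hold its parents in the data and in a new sample. Their law depends only on earlier vertices in a topological order.

Let $\rho_i\to\infty$ and use $\log(1+u)\ge u/(1+u)$. The last ratio becomes the leverage of one of $n+1$ exchangeable points, whose mean is $k_i/(n+1)$. Choosing the $\rho_i$ large enough in turn gives $R_n\ge c\sum_ik_i/n$. Together with (11), this proves (9). ■

## IV. MATRIX DENOISING

The estimator in Theorem 2 enumerates a large set and loses a logarithm. To avoid both drawbacks in ARMA models, we first study the recovery of a strictly lower triangular $d\times d$ matrix $\mathbf T$ of small cut rank from a noisy copy.

For $j\le t<i$, let $a=i-t$ and $b=t+1-j$ be the distances of row $i$ and column $j$ from cut $t$. Let $\mathcal H_t(\mathbf T)$ be the block $\mathbf T_{>t,\le t}$ with each entry divided by $(ab)^{1/4}$. Define

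$$\Phi(\mathbf T)=\sum_{t=1}^{d-1}\|\mathcal H_t(\mathbf T)\|_*,\qquad\operatorname{prox}_\lambda(\mathbf Y)=\arg\min_{\mathbf T}\ \tfrac12\|\mathbf Y-\mathbf T\|_F^2+\lambda\Phi(\mathbf T), \tag{12}$$

where the minimum is over strictly lower triangular matrices. This is a semidefinite program of polynomial size.

An entry lies in many blocks, but the weights count its energy only a bounded number of times. Indeed, by convexity,

$$\sum_{a=1}^{N-1}\frac1{\sqrt{a(N-a)}}\le\int_0^N\frac{du}{\sqrt{u(N-u)}}=\pi.$$

Hence $\sum_t\|\mathcal H_t(\mathbf T)\|_F^2\le\pi\|\mathbf T\|_F^2$, and the adjoint maps satisfy

$$\Big\|\sum_t\mathcal H_t^*(\mathbf X_t)\Big\|_F^2\le\pi\sum_t\|\mathbf X_t\|_F^2. \tag{13}$$

*Theorem 3:* Let $\mathbf Z$ be a random strictly lower triangular matrix such that

$$\Pr\big(|\langle\mathbf Z,\mathbf E\rangle|>\sigma(\sqrt u+u/\sqrt d)\big)\le2e^{-u} \tag{14}$$

for all $u>0$ and all fixed $\mathbf E$ with $\|\mathbf E\|_F\le1$. Let $\mathbf T$ and $\mathbf M$ be strictly lower triangular, with $\mathbf M$ of cut rank at most $k$. Then, for $\lambda=180\sigma$,

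$$E\|\operatorname{prox}_\lambda(\mathbf T+\mathbf Z)-\mathbf T\|_F^2\le8\|\mathbf T-\mathbf M\|_F^2+C(k+1)d\sigma^2. \tag{15}$$

*Proof:* The main step is to share the noise among the cuts so that every share has operator norm of order $\sigma$, apart from a small remainder.

Call a pair of positive integers $(a,b)$ balanced if $\lfloor\log_2a\rfloor$ and $\lfloor\log_2b\rfloor$ differ by at most one. Let $\nu(N)$ count the balanced pairs with sum $N\ge2$. All pairs with $N/3\le a\le2N/3$ are balanced, so $\nu(N)\ge N/5$. Define $\mathbf Z_t$ to have entries

$$\frac{(ab)^{1/4}}{\nu(a+b)}\,\mathbf Z_{i,j} \tag{16}$$

at balanced positions, and zeros elsewhere. For fixed $i>j$, varying $t$ produces every pair with $a+b=i-j+1$ exactly once. Therefore $\sum_t\mathcal H_t^*(\mathbf Z_t)=\mathbf Z$.

Group the rows of $\mathbf Z_t$ by $\alpha=\lfloor\log_2a\rfloor$ and its columns by $\beta=\lfloor\log_2b\rfloor$. The matrix is then block tridiagonal. Consider a nonempty block $\mathbf Y$, and put $\ell=2^\alpha+2^\beta\le d$. The block has at most $\ell$ rows and columns in total, and its multipliers in (16) are at most $5/\sqrt\ell$.

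The norm $\|\mathbf Y\|_2$ is at most twice the maximum of $\mathbf u^T\mathbf Y\mathbf v$ over $1/4$-nets of the two unit spheres. These nets can be chosen to contain at most $9^\ell$ pairs [19]. Each such form equals $\langle\mathbf Z,\mathbf E\rangle$ with $\|\mathbf E\|_F\le5/\sqrt\ell$. Applying (14) with $u=4\ell y$ gives

$$\Pr(\|\mathbf Y\|_2>60\sigma y)\le2e^{-\ell y},\qquad y\ge1. \tag{17}$$

Write $\mathbf Z_t=\mathbf Z_t'+\mathbf Z_t''$, where $\mathbf Z_t'$ retains the blocks of norm at most $60\sigma$. There are three block diagonals, so $\|\mathbf Z_t'\|_2\le\lambda$. By (17) and $\|\mathbf Y\|_F^2\le\ell\|\mathbf Y\|_2^2$,

$$E\|\mathbf Z_t''\|_F^2\le C\sigma^2\sum_{\ell\ge2}\ell e^{-\ell}\le C\sigma^2. \tag{18}$$

Let $\mathbf P_t\mathbf D_t\mathbf Q_t^T$ be a compact singular value decomposition of $\mathcal H_t(\mathbf M)$, which has rank at most $k$. The matrix

$$\mathbf G_t=\mathbf P_t\mathbf Q_t^T+\lambda^{-1}(\mathbf I-\mathbf P_t\mathbf P_t^T)\mathbf Z_t'(\mathbf I-\mathbf Q_t\mathbf Q_t^T)$$

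is a subgradient of the nuclear norm at $\mathcal H_t(\mathbf M)$. The difference $\mathbf Z_t'-\lambda\mathbf G_t$ is a sum of three matrices, each of rank at most $k$ and norm at most $\lambda$. Thus $\mathbf G=\sum_t\mathcal H_t^*(\mathbf G_t)$ is a subgradient of $\Phi$ at $\mathbf M$, and (13) and (18) give

$$E\|\mathbf Z-\lambda\mathbf G\|_F^2\le C(k+1)d\sigma^2. \tag{19}$$

We conclude as in [12]. The optimality condition gives $\operatorname{prox}_\lambda(\mathbf M+\lambda\mathbf G)=\mathbf M$, and proximal maps are nonexpansive. Hence

$$\|\operatorname{prox}_\lambda(\mathbf T+\mathbf Z)-\mathbf T\|_F\le2\|\mathbf T-\mathbf M\|_F+\|\mathbf Z-\lambda\mathbf G\|_F.$$

Squaring and using (19) proves (15). ■

## V. ARMA COVARIANCE ESTIMATION

### A. Above the Threshold

Theorem 3 controls absolute error. To control relative error we must whiten with a pilot estimate, but ordinary whitening destroys the cut rank. We avoid this by using the backward Cholesky factor of the pilot on the left and the forward factor on the right. The resulting matrix is not symmetric, and its lower triangle does not determine it. However, only $O((p+q+1)d)$ directions are lost or poorly determined, and these can be estimated directly. We call the resulting weighted shrinkage procedure $\mathcal{WS}$.

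---

**Procedure** $\mathcal{WS}$

**Input:** Sample covariances $\mathbf S_0,\mathbf S_1$ of two disjoint sets of $n_1=\lfloor n/2\rfloor$ samples

**Output:** $\hat{\boldsymbol\Sigma}$

1. Factor $\mathbf S_0=\mathbf L\mathbf L^T=\mathbf R\mathbf R^T$, with $\mathbf L$ lower and $\mathbf R$ upper triangular. Put $\mathbf X_1=\mathbf L^{-1}\mathbf S_1\mathbf L^{-T}$.
2. On symmetric matrices, define $\mathcal T(\mathbf X)=\mathrm{low}(\mathbf R^{-1}\mathbf L\mathbf X)$. Let $\mathcal P$ project onto the eigenvectors of $\mathcal T^*\mathcal T$ with eigenvalues below $23^{-2}$.
3. Compute $\hat{\mathbf T}=\operatorname{prox}_\lambda(\mathcal T\mathbf X_1)$ with $\lambda=720/\sqrt{n_1}$.
4. Put $\tilde{\mathbf X}=\mathcal P\mathbf X_1+(\mathcal I-\mathcal P)\mathcal T^\dagger\hat{\mathbf T}$, where $\dagger$ denotes the pseudoinverse.
5. Clip the eigenvalues of $\tilde{\mathbf X}$ to $[1/2,2]$ to obtain $\hat{\mathbf X}$. Return $\hat{\boldsymbol\Sigma}=\mathbf L\hat{\mathbf X}\mathbf L^T$.

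---

The procedure consists of linear algebra in dimension at most $d^2$ and one semidefinite program. Its output is positive definite, and it uses no information on the orders.

*Theorem 4:* There is a universal constant $C_0\ge1$ such that, for $n\ge C_0d$, every $\boldsymbol\Sigma\succ\mathbf 0$, and every $\boldsymbol\Gamma\succ\mathbf 0$ of cut rank at most $k$, the output of $\mathcal{WS}$ satisfies

$$E\,D(\boldsymbol\Sigma\|\hat{\boldsymbol\Sigma})\le C\Big(D(\boldsymbol\Sigma\|\boldsymbol\Gamma)+\frac{(k+1)d}n\Big). \tag{20}$$

In particular, for $n\ge C_0d$ it attains the minimax rate

$$R_n(\mathrm{ARMA}(p,q))\asymp\frac{(p+q+1)d}n. \tag{21}$$

*Proof:* We first move $\boldsymbol\Gamma$ close to $\boldsymbol\Sigma$ in every direction. Put $\Delta=D(\boldsymbol\Sigma\|\boldsymbol\Gamma)$. Define $\boldsymbol\Gamma'$ by replacing with 1 every eigenvalue of $\boldsymbol\Sigma^{-1/2}\boldsymbol\Gamma\boldsymbol\Sigma^{-1/2}$ outside $[1/2,2]$. By (6), at most $11\Delta$ eigenvalues are replaced. Thus $\boldsymbol\Gamma'$ has cut rank $k'\le k+11\Delta$, and

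$$\tfrac12\boldsymbol\Sigma\preceq\boldsymbol\Gamma'\preceq2\boldsymbol\Sigma,\qquad\|\boldsymbol\Gamma'-\boldsymbol\Sigma\|_{\boldsymbol\Sigma}^2\le C\Delta. \tag{22}$$

Condition on $\mathbf S_0$, and suppose that

$$\tfrac12\boldsymbol\Sigma\preceq\mathbf S_0\preceq2\boldsymbol\Sigma. \tag{23}$$

Then $\mathbf X_1$ is a sample covariance with mean $\bar{\mathbf X}=\mathbf L^{-1}\boldsymbol\Sigma\mathbf L^{-T}$, whose spectrum lies in $[1/2,2]$.

We begin with the rank of $\mathcal P$. By (22) and (23), the norms $\|\cdot\|_{\mathbf S_0}$ and $\|\cdot\|_{\boldsymbol\Gamma'}$ agree within a factor of 4 on all square matrices. Apply Lemma 4(b) to $\mathbf S_0$ and Lemma 4(c) to $\boldsymbol\Gamma'$. For symmetric $\mathbf E=\mathbf L\mathbf X\mathbf L^T$ in a subspace of codimension at most $(2k'+1)d$, we obtain

$$\|\mathcal T\mathbf X\|_F=\min_{\mathbf Q}\|\mathbf E-\mathbf Q\|_{\mathbf S_0}\ge\frac14\min_{\mathbf Q}\|\mathbf E-\mathbf Q\|_{\boldsymbol\Gamma'}=\frac{\|\mathbf E\|_{\boldsymbol\Gamma'}}{4\sqrt2}\ge\frac{\|\mathbf X\|_F}{23},$$

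where $\mathbf Q$ ranges over upper triangular matrices. Hence $\operatorname{rank}\mathcal P\le(2k'+1)d$. The variance bound in Lemma 3(a) now gives

$$E\|\mathcal P(\mathbf X_1-\bar{\mathbf X})\|_F^2\le8(2k'+1)d/n_1. \tag{24}$$

Next, we bound the error of $\hat{\mathbf T}$. The matrix $\mathbf R^{-1}\mathbf L$ is orthogonal, so $\mathcal T$ is a contraction. By Lemma 3(a) and $d\le n_1$, the noise $\mathcal T(\mathbf X_1-\bar{\mathbf X})$ satisfies (14) with $\sigma=4/\sqrt{n_1}$.

By Lemma 4(a), the matrix $\mathbf M=\mathrm{low}(\mathbf R^{-1}\boldsymbol\Gamma'\mathbf L^{-T})$ has cut rank $k'$. Moreover, $\|\mathcal T\bar{\mathbf X}-\mathbf M\|_F^2\le\|\boldsymbol\Sigma-\boldsymbol\Gamma'\|_{\mathbf S_0}^2\le C\Delta$. Theorem 3 yields

$$E\|\hat{\mathbf T}-\mathcal T\bar{\mathbf X}\|_F^2\le C\big(\Delta+(k'+1)d/n\big). \tag{25}$$

The two errors combine through

$$\tilde{\mathbf X}-\bar{\mathbf X}=\mathcal P(\mathbf X_1-\bar{\mathbf X})+(\mathcal I-\mathcal P)\mathcal T^\dagger(\hat{\mathbf T}-\mathcal T\bar{\mathbf X}),$$

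where $(\mathcal I-\mathcal P)\mathcal T^\dagger$ has norm at most 23. Clipping is the Frobenius projection onto a convex set containing $\bar{\mathbf X}$, so it does not increase the error. By (6),

$$D(\boldsymbol\Sigma\|\hat{\boldsymbol\Sigma})=D(\bar{\mathbf X}\|\hat{\mathbf X})\le C\|\hat{\mathbf X}-\bar{\mathbf X}\|_F^2.$$

Since $k'd/n\le kd/n+11\Delta$, inequalities (24) and (25) prove the bound in (20) conditionally on (23).

By Lemma 3(b), (23) fails with probability at most $2e^{-cn}$. In all cases, clipping guarantees

$$D(\bar{\mathbf X}\|\hat{\mathbf X})\le D(\bar{\mathbf X}\|\hat{\mathbf X})+D(\hat{\mathbf X}\|\bar{\mathbf X})\le\operatorname{tr}\bar{\mathbf X}+\operatorname{tr}\bar{\mathbf X}^{-1}.$$

For $C_0$ large enough, Lemma 3(c) bounds the second moment of the right hand side by $Cd^2$. By the Cauchy-Schwarz inequality, the failure event contributes at most $Cde^{-cn}\le Cd/n$. This proves (20).

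Finally, (21) follows by taking $\boldsymbol\Gamma=\boldsymbol\Sigma$ and using (3), (4) and Theorem 2. ■

The proof also shows that a Frobenius error of $n^{-1/2}$ in step 3 is harmless, so the semidefinite program needs only polynomial accuracy.

### B. Below the Threshold

For $q\ge1$ and $n<d$, Theorem 1 shows that the parameters must be restricted. A bound on the condition number suffices.

Divide the coordinates into consecutive blocks $b_1,b_2,\dots$ of length $\lfloor n/(2C_0)\rfloor$, the last of which may be shorter. Apply $\mathcal{WS}$ to each union $b_j\cup b_{j+1}$, and call the resulting Gaussian density $\hat f_j$. Our estimate is the zero mean Gaussian density

$$\hat f(\mathbf x)=\hat f_1(\mathbf x_{b_1},\mathbf x_{b_2})\prod_{j\ge2}\hat f_j(\mathbf x_{b_{j+1}}\mid\mathbf x_{b_j}). \tag{26}$$

*Theorem 5:* Let $2C_0(p+q+1)\le n\le d/3$ and $\kappa\ge2$. For every $\boldsymbol\Sigma\in\mathrm{ARMA}_\kappa(p,q)$, the estimator (26) satisfies

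$$E\,D(f_{\boldsymbol\Sigma}\|\hat f)\le C\,\frac dn\,(p+1+q\log\kappa). \tag{27}$$

If, in addition, $q\le p$ or $\kappa\ge n^{13}$, then

$$R_n(\mathrm{ARMA}_\kappa(p,q))\asymp\frac dn\,(p+1+q\log\kappa). \tag{28}$$

*Proof:* Let $f_j$ be the true marginal on $b_j\cup b_{j+1}$. With $I$ denoting mutual information, the chain rule gives

$$D(f_{\boldsymbol\Sigma}\|\hat f)\le\sum_jD(f_j\|\hat f_j)+\sum_{j\ge2}I(\mathbf x_{b_{j+1}};\mathbf x_{b_1},\dots,\mathbf x_{b_{j-1}}\mid\mathbf x_{b_j}). \tag{29}$$

Each marginal covariance has cut rank at most $k=\max\{p,q\}$. By Theorem 4, the first sum has mean at most $C(k+1)d/n$.

For the second sum, apply (4) with $t$ at the end of $b_j$. The AR term is a function of $\mathbf x_{b_j}$, because $|b_j|\ge p$. The MA term involves at most $q$ variables. Thus at most $q$ of the conditional canonical correlations $\rho$ are nonzero.

Marginalizing and conditioning do not increase the condition number, so each of them satisfies $1-\rho^2\ge1/\kappa$. Each information term, being $-\frac12\sum\log(1-\rho^2)$, is then at most $\frac q2\log\kappa$. There are at most $Cd/n$ terms, which proves (27).

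We turn to the lower bound. A block diagonal covariance with blocks of size at most $k+1$ is both AR$(k)$ and MA$(k)$. Applying (11) to complete districts of size $k+1$ gives $R_n\ge c(k+1)d/n$ for all $\kappa\ge2$. It remains to prove $R_n\ge cq(d/n)\log\kappa$ when $q\ge1$ and $\kappa$ exceeds a large constant.

Put $N=2n$. Consider a block $(\mathbf z,\mathbf y)\in\mathbb R^N\times\mathbb R^q$ with

$$\mathbf y=\boldsymbol\Theta^T\mathbf z+\sigma\mathbf w,\qquad0<\sigma\le1, \tag{30}$$

where $\mathbf w$ is white and independent of $\mathbf z$. We will use priors on $\boldsymbol\Theta$ with differential entropy at least $Nq\log\delta$, for some $\delta>0$. For every $\boldsymbol\Theta$ in the support, the following will hold:

- The covariance of $\mathbf z$ has determinant one.
- The divergence of the law of $\mathbf z$ from a fixed density $f_0$ is at most one.
- $E\|\mathbf y\|_2^2\le Cq$.

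Let $I_n$ be the information about $\boldsymbol\Theta$ in $n$ samples. Comparison with the product of $f_0$ and $\mathcal N(\mathbf 0,\mathbf I)$ gives $I_n\le nq\log(C/\sigma)$.

With $N$ samples, (30) is a square system $\mathbf Y=\boldsymbol\Xi\boldsymbol\Theta+\sigma\mathbf W$. The conditional entropy of $\boldsymbol\Theta$ is at most its cross entropy with the density of $\boldsymbol\Xi^{-1}(\mathbf Y-\sigma\mathbf W')$, where $\mathbf W'$ is fresh noise. This cross entropy equals

$$Nq\log(\sigma\sqrt{2\pi e})-qE\log|\det\boldsymbol\Xi|.$$

By the determinant condition, $2E\log|\det\boldsymbol\Xi|=\sum_{j\le N}E\log\chi_j^2\ge N\log(cN)$. Hence $I_N\ge Nq\log(c\delta\sqrt N/\sigma)$.

At least $d/(6n)$ independent blocks fit into $d$ coordinates, and we fill the rest with white noise. Lemma 1(b) then gives

$$R_n\ge\frac{qd}{6n}\log\frac{c\,\delta^2N}{\sigma}, \tag{31}$$

provided that these covariances lie in ARMA$_\kappa(p,q)$. We construct such a prior in each of the two cases.

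Suppose first that $q\le p$. Let $\mathbf z$ be white. Draw $\boldsymbol\Theta$ uniformly among matrices with entries in $[-\delta,\delta]$ and $\|\boldsymbol\Theta\|_2\le1$. For $\delta=c/\sqrt N$, Lemma 3(d) shows that this set fills at least half of the cube. All the requirements hold, and the spectrum of the block covariance lies in $[c\sigma^2,C]$.

List $\mathbf y$ before $\mathbf z$, and put $r=\min\{j-1,q\}$. Almost surely, all square submatrices of $\boldsymbol\Theta$ are invertible. We can therefore subtract from $z_j$ a combination of $z_{j-r},\dots,z_{j-1}$ so that the residual is uncorrelated with $y_1,\dots,y_r$. The residual is then uncorrelated with every variable more than $q$ positions earlier.

These residuals, together with $\mathbf y$, have a $q$-banded covariance. The block is thus ARMA$(q,q)$, and hence ARMA$(p,q)$. Taking $\sigma=C/\sqrt\kappa$ in (31) proves the claim.

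Suppose next that $\kappa\ge n^{13}$. List $\mathbf z$ before $\mathbf y$, and put $\mathbf F=[\boldsymbol\Theta^T,\,-\mathbf I]^T$. Let $\boldsymbol\Theta_0$ be the choice that makes the rows of $\mathbf F$ periodic with period $q$. Draw the entries of $\boldsymbol\Theta-\boldsymbol\Theta_0$ independently and uniformly from $[-\delta,\delta]$, with $\delta=N^{-3}/8$.

Define a lower triangular $q$-banded matrix $\mathbf B$ by

$$\mathbf B_{j,j}=1,\qquad\mathbf B_{j+1:j+q,\,j}=-(\mathbf F_{j+1:j+q,\,:})^{-T}(\mathbf F_{j,:})^T,\qquad j\le N,$$

and let its last $q$ columns be $\sigma$ times the corresponding unit vectors. Its first $N$ columns are orthogonal to those of $\mathbf F$. Hence the MA$(q)$ vector with factor $\mathbf B$ satisfies (30).

At $\boldsymbol\Theta_0$, any $q$ consecutive rows of $-\mathbf F$ form a permutation matrix, and the only off-diagonal entries of $\mathbf B$ are $\mathbf B_{j+q,j}=-1$. Passing to $\boldsymbol\Theta$ changes each column by at most $4q\delta$ in norm.

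Let $\mathbf B_1$ and $\mathbf B_0$ be the leading $N\times N$ blocks at $\boldsymbol\Theta$ and $\boldsymbol\Theta_0$. Both have unit diagonal, and $\|\mathbf B_0^{-1}\|_2\le N$. Thus $\mathbf B_0^{-1}\mathbf B_1-\mathbf I$ is strictly lower triangular, with Frobenius norm at most $1/2$. The divergence between the two laws of $\mathbf z$ is therefore at most $1/8$.

We also have $\|\mathbf B\|_2\le4$, and (30) gives $\|\mathbf B^{-1}\|_2\le CN/\sigma$. All the requirements hold, and we may take $\sigma=CN/\sqrt\kappa$. Then $\delta^2N/\sigma\ge c\sqrt\kappa/N^6\ge c\kappa^{1/26}$, and (31) completes the proof. ■

## VI. DISCUSSION

We have shown that the maximum likelihood threshold of a path diagram is exactly the sample size at which its minimax KL risk becomes finite. For time varying ARMA models with an MA component, the requirement $n\ge d$ therefore belongs to the model. This is compatible with [3], where the condition number is bounded, and Theorem 5 quantifies the role of that bound. Once $n\ge C_0d$, the condition number plays no role, and the parametric rate is achievable in polynomial time.

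Several gaps remain. For general diagrams we have neither removed the logarithm in (9) nor given an efficient estimator, and the two sides of (9) separate further near $n=\tau$. For ARMA models, our bounds need not match when $d/3<n<C_0d$, or when $n\le d/3$, $q>p$ and $\kappa<n^{13}$. Finally, the output of $\mathcal{WS}$ need not itself be an ARMA matrix. Its constants were chosen for the proof, and we have not evaluated it numerically.

## APPENDIX A
## TECHNICAL LEMMAS

*Lemma 1 (Bayes Mixtures [14], [15]):*

(a) Given countably many densities $f_j$ with prior weights $\pi_j$, there is an estimator based on $n\ge0$ samples such that, for all $f$ and $j$,

$$E\,D(f\|\hat f)\le D(f\|f_j)+\frac{\log(1/\pi_j)}{n+1}.$$

(b) Fix a prior on $\mathcal M$, and let $I_n<\infty$ be the mutual information between the parameter and $n$ samples. Then $R_n(\mathcal M)\ge(I_N-I_n)/(N-n)$ for all $N>n$.

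*Proof:* For (a), average the Bayes predictive densities based on $0,1,\dots,n$ samples. By the chain rule, their risks sum to at most $(n+1)D(f\|f_j)+\log(1/\pi_j)$, and $D$ is convex. For (b), the Bayes risk with $t$ samples is $I_{t+1}-I_t$, and it does not increase with $t$. ■

*Lemma 2 (Sign Patterns [16], [17]):* A family of $r\ge m$ real polynomials of degree at most $g$ in $m$ variables takes at most $(8egr/m)^m$ sign patterns in $\{-,0,+\}^r$.

*Lemma 3 (Standard Random Matrix Facts [18]–[20]):* Let $\mathbf S$ be the sample covariance of $n$ samples from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ in dimension $d$.

(a) If $\|\mathbf E\|_F\le1$, then $\langle\mathbf S-\boldsymbol\Sigma,\mathbf E\rangle$ has variance at most $2\|\boldsymbol\Sigma\|_2^2/n$. Its absolute value exceeds $2\|\boldsymbol\Sigma\|_2(\sqrt{u/n}+u/n)$ with probability at most $2e^{-u}$.

(b) If $n\ge Cd$, then $\frac12\boldsymbol\Sigma\preceq\mathbf S\preceq2\boldsymbol\Sigma$ with probability at least $1-2e^{-cn}$.

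(c) If $\boldsymbol\Sigma=\mathbf I$ and $n\ge d$, the diagonal entries of $\mathbf S$ and $\mathbf S^{-1}$ are distributed as $\chi_n^2/n$ and $n/\chi^2_{n-d+1}$, respectively.

(d) Suppose that a matrix has at most $N$ rows and at most $N$ columns, and that its entries have mean zero, are bounded by one, and are independent, possibly up to symmetry. Then its expected operator norm is at most $C\sqrt N$.

*Lemma 4 (Two Sided Whitening):* Let $\boldsymbol\Gamma=\mathbf L\mathbf L^T=\mathbf R\mathbf R^T\succ\mathbf 0$, with $\mathbf L$ lower and $\mathbf R$ upper triangular.

(a) The matrices $\mathbf E$ and $\mathbf R^{-1}\mathbf E\mathbf L^{-T}$ have the same cut rank.

(b) We have $\|\mathrm{low}(\mathbf R^{-1}\mathbf E\mathbf L^{-T})\|_F=\min_{\mathbf Q}\|\mathbf E-\mathbf Q\|_{\boldsymbol\Gamma}$, where $\mathbf Q$ ranges over upper triangular matrices.

(c) If $\boldsymbol\Gamma$ has cut rank at most $k$, this minimum equals $\|\mathbf E\|_{\boldsymbol\Gamma}/\sqrt2$ on a subspace of the symmetric matrices of codimension at most $(2k+1)d$.

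*Proof:* Both $\mathbf R^{-1}$ and $\mathbf L^{-T}$ are upper triangular. Hence

$$(\mathbf R^{-1}\mathbf E\mathbf L^{-T})_{>t,\le t}=(\mathbf R^{-1})_{>t,>t}\,\mathbf E_{>t,\le t}\,(\mathbf L^{-T})_{\le t,\le t},$$

which proves (a). The map $\mathbf E\mapsto\mathbf R^{-1}\mathbf E\mathbf L^{-T}$ is an isometry from $\|\cdot\|_{\boldsymbol\Gamma}$ to $\|\cdot\|_F$, and it maps the upper triangular matrices onto themselves. This proves (b).

For (c), put $\mathbf O=\mathbf R^{-1}\mathbf L=\mathbf R^{-1}\boldsymbol\Gamma\mathbf L^{-T}$. By (a), each $\mathbf O_{>t,\le t}$ has rank at most $k$. So does $\mathbf O_{\le t,>t}$: since $\mathbf O$ is orthogonal, both ranks equal the number of singular values of $\mathbf O_{\le t,\le t}$ below one.

Write $\mathbf X=\mathbf L^{-1}\mathbf E\mathbf L^{-T}$, and for each $t$ impose

$$\mathbf X_{t,t}=0,\qquad\mathbf O_{>t,\le t}\mathbf X_{\le t,t}=\mathbf 0,\qquad\mathbf O_{\le t,>t}\mathbf X_{>t,t}=\mathbf 0.$$

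These are at most $(2k+1)d$ independent linear constraints in total. The second gives $(\mathbf O\mathbf X)_{>t,t}=\mathbf O_{>t,>t}\mathbf X_{>t,t}$. By the third and orthogonality, this vector has the same norm as $\mathbf X_{>t,t}$. Summing over $t$, and using symmetry and the first constraint, yields

$$\|\mathrm{low}(\mathbf O\mathbf X)\|_F^2=\|\mathrm{low}(\mathbf X)\|_F^2=\tfrac12\|\mathbf X\|_F^2=\tfrac12\|\mathbf E\|_{\boldsymbol\Gamma}^2.\qquad■$$
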